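# Local Minima of Regularized Latent Dynamics Prediction Are Nearly Global

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Latent Dynamics Prediction (RLDP) learns state features for zero-shot RL from three ingredients: latent prediction, an orthogonality penalty of weight $\lambda$, and normalization of every feature vector to a sphere. We ask how bad a local minimum of this loss can be. For tabular encoders with an optimized predictor, spurious local minima exist in every feature dimension $d\ge2$, although any two of the ingredients give a benign landscape. However, while the prediction loss has scale $d$, every local minimum is within a constant of the global minimum. The constant depends on neither $d$ nor the number of states, and the dynamics need no symmetry or spectral gap. For unnormalized predictors, if no state carries more than $1/(10d)$ of the data, the gap is $O(\nu)$ uniformly in $\lambda$, where $\nu$ measures the transition noise. This order is optimal for all $\lambda\ge\nu$. The proof uses a basis-free version of Foster's theorem on effective resistances, which we derive from the solution of the Kadison–Singer problem.

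## 1 Introduction

A Behavioral Foundation Model (BFM) solves a new task by projecting its reward onto pretrained state features (Touati et al., 2023). Jajoo et al. (2026) showed that a simple objective, RLDP, produces competitive features. It predicts future features from current features and actions, and it penalizes the distance between the feature second-moment matrix and the identity. It also places every feature vector on a sphere. Their control guarantee is stated in terms of the loss reached by the encoder, and it requires this loss to be below $\lambda$.

The sphere changes the optimization problem. Without it, the problem with an optimized predictor is an eigenvalue problem, and its local minima are global. With it, there is one nonconvex constraint per state. The usual remedy for such constraints is to use more dimensions than the solution needs. That remedy is unavailable here, because the penalty pushes the encoder to fill every dimension it is given. This leads to our question:

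> *How much worse than the best encoder can a local minimum of the RLDP loss be?*

The answer is that it can lose as much as a bounded number of its $d$ features contribute, and no more.

We make three contributions. 1. We bound the gap at every second-order critical point by an explicit constant, for both normalized and unnormalized predictors, and show that these points have low feature similarity (Theorem 1). 2. We give a bound that is independent of $\lambda$ and vanishes with the transition noise (Theorem 2). 3. We construct spurious local minima showing that the order of these bounds cannot be improved (Theorem 3).

## 2 Related Work

**Self-predictive and spectral representations** are usually analyzed without the sphere. Tang et al. (2023) and Khetarpal et al. (2024) relate idealized self-predictive learning to spectral decompositions under symmetry assumptions. Unconstrained spectral objectives have no spurious local minima (Baldi & Hornik, 1989; Wen et al., 2016; Ramos et al., 2026). On the sphere, Calder & Lee (2025) study stationary points and local minima of a contrastive loss. We know of no earlier bound on the value of all local minima when the sphere and the orthogonality penalty act together on a prediction loss.

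**Optimization over products of spheres** is well understood for objectives that are linear in the Gram matrix. With $n$ points, generic landscapes are benign once $d$ exceeds about $\sqrt{2n}$ (Boumal et al., 2016). Attractive graph energies are benign for $d\ge3$ (Markdahl et al., 2018). The closest results to ours are those of Montanari (2016) and Mei et al. (2017). The latter show that every local optimum is within $1/(d-1)$ times the range of the objective from the value of the semidefinite relaxation. We borrow their device of projecting simple test directions onto the tangent space.

Their benchmark is too weak for RLDP. With deterministic dynamics and uniform data, the minimum loss is $0$, while dropping the rank constraint on the Gram matrix gives $-\lambda d(1-d/n)$. Comparison with that relaxation therefore loses order $\lambda d$. We remove both factors.

**Frame potentials and eigenvalue selection.** The orthogonality penalty alone is a weighted frame potential, whose local minima are global (Benedetto & Fickus, 2003; Casazza et al., 2006). Theorem 2 makes this fact stable under the addition of a prediction loss. Our proofs show that the features nearly occupy the lowest eigenvalues of a certain operator. The exact form of this property is the aufbau principle of Hartree–Fock theory (see Ayral et al., 2026), where there are no per-state constraints. Lemma 3 uses the partition theorem of Marcus et al. (2015). Kotowski & Oszmaniec (2025) use that theorem in a related way, to reduce general quantum measurements to nearly projective ones.

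## 3 Preliminaries

We consider a finite MDP with $n$ states and an offline distribution over segments $(s_0,a_0,\dots,s_H)$. Let $\mu$ be a state distribution with full support, and let $d\ge2$ and $\lambda>0$. An encoder is any table $\phi(s)=\sqrt d\,u_s$ with unit vectors $u_s\in\mathbb R^d$. Its second-moment matrix is $\Sigma=\mathbb E_\mu[\phi\phi^\top]$. Unmarked matrix norms are Frobenius norms.

**The RLDP loss** unrolls a predictor $f$ by $h_0=\phi(s_0)$ and $h_{t+1}=f(h_t,a_t)$. We use the form in Appendix A.1 of Jajoo et al. (2026), in which the target encoder equals $\phi$, and we optimize the predictor:

$$
\mathcal L(\phi)=\inf_f\ \mathbb E\sum_{t=1}^H\|h_t-\phi(s_t)\|^2+\lambda\|\Sigma-I\|^2 .
$$

A *normalized* predictor is any function with values on the sphere of radius $\sqrt d$, as in their default method. An *unnormalized* predictor has values in $\mathbb R^d$, as in their ablation.

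**A context** is a sequence $c=(s_0,a_0,\dots,a_{t-1})$ with $1\le t\le H$ and probability $\omega_c>0$. Let $P_c$ be the conditional law of $s_t$, and put $\bar u_c=\mathbb E_{s\sim P_c}[u_s]$ and $r_c=\|\bar u_c\|$. Making the best prediction in each context gives

$$
F(\phi)=\lambda\|\Sigma-I\|^2+d\sum_c\omega_c\cdot
\begin{cases}1-r_c^2&\text{(unnormalized)},\\ 2(1-r_c)&\text{(normalized)}.\end{cases}
$$

Write $F^\star=\min F$. A *second-order critical point* is an encoder near which $F$ is smooth, and at which its Riemannian gradient vanishes and its Riemannian Hessian is positive semidefinite.

**Lemma 1.** *We have $\inf\mathcal L=F^\star$. Every local minimizer of $\mathcal L$ is a second-order critical point of $F$ and satisfies $\mathcal L(\phi)=F(\phi)$.*

**Two constants of the data** enter the bounds:

$$
\tau=\max_s\frac{\sum_c\omega_cP_c(s)}{\mu(s)},\qquad
\nu=\max_s\frac{\sum_c\omega_cP_c(s)\,(1-P_c(s))}{\mu(s)} .
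$$

If the data are stationary with marginal $\mu$, then $\tau=H$. If $\mu$ pools the states of each segment, as in the RLDP algorithm, then $\tau\le H+1$. The noise level $\nu$ is at most $\tau$, and it vanishes for deterministic dynamics.

## 4 Analysis

We first treat moderate values of $\lambda$, where the constants are small. We then remove the dependence on $\lambda$. All proofs are in the Appendix.

### 4.1 Local Minima under Moderate Regularization

**Theorem 1 (Dimension-free gap).** *Let $d\ge6$ and $\mu(s)\le1/d$ for all $s$. For either type of predictor, every second-order critical point satisfies*

$$
\boxed{\,F(\phi)-F^\star\le\frac{d}{d-5}\,(7\tau+22\lambda).\,}
$$

*Moreover, every state $s$ satisfies $\mathbb E_{s'\sim\mu}\langle u_s,u_{s'}\rangle^2\le\frac1d\left(2+\frac{\tau}{2\lambda}\right)$.*

Jajoo et al. (2026) use $d=512$, $H=5$ and $\lambda=1$. For stationary data the gap is then below $58$, on a prediction loss of scale $2dH=5120$. The second statement bounds the cosine similarity that they use to diagnose collapse. It shows that $\lambda\gg\tau/d$ is enough to make this similarity small at every local minimum.

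**What does a local minimum learn?** Let $\Phi\in\mathbb R^{n\times d}$ have rows $\sqrt{\mu(s)}\,\phi(s)$, so that $\Sigma=\Phi^\top\Phi$. Rotate the features so that $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d)$. Set $w_c=\omega_c$ for the unnormalized predictor and $w_c=\omega_c/r_c$ for the normalized one. Define

$$
q_c(s)=\frac{P_c(s)}{\sqrt{\mu(s)}},\qquad K=\sum_cw_cq_cq_c^\top,\qquad
\Lambda=2\lambda(I-\Sigma)=\operatorname{diag}(\epsilon_1\le\dots\le\epsilon_d).
$$

At a critical point there is a diagonal matrix $W$ of Lagrange multipliers such that

$$
G\Phi=\Phi\Lambda,\qquad G:=W-K. \tag{1}
$$

Thus each nonzero feature is an eigenvector of $G$, with eigenvalue $\epsilon_i$. The sphere contributes the state-dependent potential $W$.

Let $\eta_1\le\eta_2\le\cdots$ be the *unused* eigenvalues, those of $G$ on $\ker\Phi^\top$, with orthonormal eigenvectors $v_j$. Set $\eta_1=\infty$ if there are none. Let $g_1\le\dots\le g_n$ be all the eigenvalues of $G$.

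**Lemma 2.** *Let $n\ge d$, and let $\sigma_1^\star\ge\dots\ge\sigma_d^\star$ be the second-moment eigenvalues of a global minimizer. At any critical point,*

$$
F(\phi)-F^\star\le\sum_{i=1}^d\Big[\sigma_i^\star(\epsilon_i-g_i)-\lambda(\sigma_i^\star-\sigma_i)^2\Big]\le\sum_{i=1}^d(\epsilon_i-\eta_1)_+ .
$$

So the gap arises only from used eigenvalues that lie above unused ones. Without the sphere, moving feature $i$ toward $v_1$ would lower the loss whenever $\epsilon_i>\eta_1$. On the sphere, the radial part of this move must be removed. The squared norms of the $d$ radial parts sum to one, and this gives Theorem 1.

### 4.2 Local Minima under Arbitrary Regularization

Theorem 1 cannot certify the condition $\mathcal L<\lambda$ in the control guarantee, since its error exceeds $\lambda$. The next result can.

Put $\ell=\nu$ for the unnormalized predictor. For the normalized predictor put $\ell=\nu/\kappa^3$, where $\kappa=\min_cr_c$ is evaluated at the encoder in question. Here $r_c$ is the expected cosine between the prediction and its target in context $c$.

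**Theorem 2 (Gap independent of $\lambda$).** *Let $\mu(s)\le1/(10d)$ for all $s$. For every $\lambda>0$, every second-order critical point satisfies*

$$
\boxed{\,F(\phi)-F^\star\le C\ell,\qquad \|\Sigma-I\|_{\rm op}\le\frac{50\,\ell}{\lambda},\,}
$$

*where $C$ is an absolute constant. One may take $C=10^5$.*

For example, with an unnormalized predictor, if some encoder has loss below $\lambda-C\nu$, then every local minimum has loss below $\lambda$.

**Why does a large penalty not trap the encoder?** For large $\lambda$ we use only moves that preserve all $n$ norms and the matrix $\Sigma$ to first order. Correcting a move to meet these constraints is an electrical flow problem on the states, and the network can be arbitrarily poorly connected. The next lemma bounds the total size of the corrections regardless of connectivity.

**Lemma 3 (Basis-free Foster inequality).** *For $B\in\mathbb R^{n\times n'}$, let $\mathcal N(B)=\{DB-BD':D,D'\text{ diagonal}\}$. For any orthonormal families $v_1,\dots,v_k\in\mathbb R^n$ and $v'_1,\dots,v'_{k'}\in\mathbb R^{n'}$,*

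$$
\sum_{j=1}^{k}\sum_{i=1}^{k'}\big\|\operatorname{proj}_{\mathcal N(B)}(v_jv_i'^\top)\big\|^2\le16\,(k+k').
$$

The trivial bound is $kk'$. For coordinate vectors, each summand is conductance times effective resistance for an edge of the bipartite network with conductances $B_{ss'}^2$. In that case Foster's theorem (Foster, 1949) and Rayleigh monotonicity give $k+k'-1$. The lemma gives the same order in every orthonormal basis.

**Other objectives.** The proofs of Theorems 1 and 2 apply to any weighted family $(\omega_c,P_c)$. Take $c=(s,s')$ from a joint law with both marginals $\mu$, with $\omega_c=4\Pr(s,s')$ and $P_c$ uniform on the pair. The unnormalized loss becomes $\mathbb E\|\phi(s)-\phi(s')\|^2+\lambda\|\Sigma-I\|^2$, with $\tau=4$ and $\nu\le2$. Both theorems therefore cover the Laplacian objective (Wu et al., 2019) on the sphere. After rescaling, they also cover the spectral contrastive loss (HaoChen et al., 2021) on the sphere.

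## 5 What Matters for a Benign Landscape?

Consider $F$ with the unnormalized predictor, and remove one ingredient at a time. Without the sphere, it is a trace-penalty eigenvalue problem. Without the penalty, it is an attractive graph energy. Without prediction, it is a frame potential. By the results in Section 2, none of these has a spurious local minimum when $d\ge3$. The combination does.

**Theorem 3 (Spurious local minima).** *Let $d\ge2$, $k\ge1$, $\lambda>0$ and $p\in(0,1]$. There is an MDP with $2kd$ states and stationary one-step data, with $\mu$ uniform, $\tau=1$ and $\nu\le p$, such that the following holds for either predictor. The optimum is $F^\star=0$, and $\mathcal L$ has a local minimizer with*

$$
\mathcal L(\phi)\ge\tfrac1{11}\min\{p,\lambda\}.
$$

*For the normalized predictor, this minimizer has $\kappa\ge4/5$.*

For $k\ge5$ the example satisfies the hypothesis of Theorem 2. Hence, for unnormalized predictors and every $\lambda\ge p$, the worst gap over such data with noise level at most $p$ is $\Theta(p)$. Taking $p=\lambda=1$ shows that the bound of Theorem 1 cannot tend to zero as $d$ or $n$ grows.

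In the example, two groups of states that should share a feature vector start at opposite poles. To meet, they must pass through a right angle. At that point either the penalty or the prediction error is large.

## 6 Conclusion

Spherical normalization creates spurious local minima in the RLDP loss. Their cost is bounded independently of the feature dimension and the number of states, so the excess loss per feature is $O(1/d)$. For unnormalized predictors and $\lambda\ge\nu$, the worst case is determined up to a constant factor.

The results concern the population loss with tabular encoders and unrestricted predictors. They do not describe stop-gradient training, and they do not imply that a small loss gives useful features. With deterministic dynamics, for instance, $F$ reduces to the penalty, so any further selection of features comes from the architecture and training. We do not know whether $\kappa$ can be removed from Theorem 2, or what the worst gap is when $\lambda\ll\nu$.

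## A Appendix

We write $Z_s\in\mathbb R^d$ for row $s$ of a matrix $Z$. The coordinate vectors of $\mathbb R^d$ and $\mathbb R^n$ are $e_i$ and $\mathbf 1_s$. Put $\rho_s=d\mu(s)$, so that $\Phi_s=\sqrt{\rho_s}\,u_s$. Note that $\operatorname{tr}\Sigma=d$, $\operatorname{tr}\Lambda=0$ and $\Lambda\preceq2\lambda I$. A matrix $Z$ is *tangent* if $Z_s\perp u_s$ for all $s$.

### A.1 Proofs of Lemmas 1 and 2, and optimality conditions

*Proof of Lemma 1.* Each $h_t$ is a function of its context, so $\mathcal L\ge F$.

Suppose $\phi$ is injective. Perturb the optimal predictions $h_c$ slightly, so that they differ from each other and from every $\phi(s)$. The requirements $f(\phi(s_0),a_0)=h_{(s_0,a_0)}$ and $f(h_c,a)=h_{(c,a)}$ then prescribe $f$ at distinct points, so they can all be met. Hence $\mathcal L=F$ on injective encoders. These are dense and $F$ is continuous, so $\inf\mathcal L=F^\star$.

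If $\phi$ locally minimizes $\mathcal L$, then $\mathcal L(\phi)\le F(\phi')$ for all nearby injective $\phi'$, and hence for all nearby $\phi'$. So $\mathcal L(\phi)=F(\phi)$, and $\phi$ locally minimizes $F$.

Smoothness can fail only for the normalized predictor, when some $r_c=0$. In that case move one state in the support of $P_c$ along a great circle with parameter $t$. Each term of $F$ is either differentiable at $t=0$ or changes by $-\beta|t|+o(t)$ with $\beta>0$. The term of $c$ is of the second kind, which contradicts local minimality. ∎

**Optimality conditions.** Put $t_c=\|\Phi^\top q_c\|^2=dr_c^2$. The term of context $c$ is $\omega_c(d-t_c)$ or $2\omega_c(d-\sqrt{dt_c})$. Both are convex in $t_c$, with slope $-w_c$. Expanding to second order gives

$$
F(\Phi+Z)=F(\Phi)-2\langle K\Phi+\Phi\Lambda,Z\rangle-\langle Z,KZ+Z\Lambda\rangle+X(Z)+\lambda\|\Phi^\top Z+Z^\top\Phi\|^2+o(\|Z\|^2).
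$$

Here $X=0$ for the unnormalized predictor, and $X(Z)=\sum_cw_c\langle\bar u_c/r_c,Z^\top q_c\rangle^2$ for the normalized one. In both cases

$$
0\le X(Z)\le\langle Z,KZ\rangle,\qquad \sum_iX(ve_i^\top)\le v^\top Kv\quad(v\in\mathbb R^n). \tag{2}
$$

The first-order Lagrange condition for the constraints $\|\Phi_s\|^2=\rho_s$ is (1). With $Q(Z)=\langle Z,GZ-Z\Lambda\rangle$, the second-order condition is

$$
Q(Z)+X(Z)+\lambda\|\Phi^\top Z+Z^\top\Phi\|^2\ge0\qquad\text{for all tangent }Z. \tag{3}
$$

The matrix $v_je_i^\top$ is an eigenvector of the symmetric map $Z\mapsto GZ-Z\Lambda$. Hence, for every $Y$,

$$
Q(v_je_i^\top-Y)=(\eta_j-\epsilon_i)\big(1-2\langle v_je_i^\top,Y\rangle\big)+Q(Y). \tag{4}
$$

*Proof of Lemma 2.* Let $\Psi$ be the matrix of a global minimizer, rotated so that $\Sigma^\star=\Psi^\top\Psi=\operatorname{diag}(\sigma_i^\star)$. Convexity in $t_c$ gives

$$
F^\star-F(\phi)\ge-\langle K,\Psi\Psi^\top-\Phi\Phi^\top\rangle-\langle\Lambda,\Sigma^\star-\Sigma\rangle+\lambda\|\Sigma^\star-\Sigma\|^2 .
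$$

The two Gram matrices have the same diagonal, so we may replace $-K$ by $G$. By (1), $\langle G,\Phi\Phi^\top\rangle=\langle\Lambda,\Sigma\rangle$. The trace rearrangement inequality gives $\langle G,\Psi\Psi^\top\rangle\ge\sum_i\sigma_i^\star g_i$. This proves the first bound.

Next, $g_i\ge\min\{\epsilon_i,\eta_1\}$, so $\epsilon_i-g_i\le(\epsilon_i-\eta_1)_+$. The right side is nondecreasing in $i$, while $\sigma_i^\star$ is nonincreasing with mean one. Chebyshev's sum inequality gives the second bound. ∎

### A.2 Proof of Theorem 1

**Moving one state.** Row $s$ of (1) reads

$$
(W_sI-\Lambda)u_s=\sum_cw_c\frac{P_c(s)}{\mu(s)}\bar u_c .
$$

Since $w_cr_c\le\omega_c$, the right side has norm at most $\tau$. With $\alpha_s=u_s^\top\Lambda u_s$, it follows that

$$
W_s\le\alpha_s+\tau\le2\lambda+\tau. \tag{5}
$$

Apply (3) to $Z=\mathbf 1_sb^\top$, for a unit vector $b\perp u_s$. By (2), this gives $0\le W_s-b^\top\Lambda b+2\lambda\rho_s$. Average over an orthonormal basis of $u_s^\perp$, and use $\operatorname{tr}\Lambda=0$, (5) and $\rho_s\le1$:

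$$
0\le\tfrac d{d-1}\alpha_s+\tau+2\lambda .
$$

Since $\alpha_s=2\lambda(1-u_s^\top\Sigma u_s)$, we obtain

$$
\lambda\,u_s^\top\Sigma u_s\le2\lambda+\tau/2. \tag{6}
$$

This is the second claim of the theorem, because $u_s^\top\Sigma u_s=d\,\mathbb E_{s'\sim\mu}\langle u_s,u_{s'}\rangle^2$.

**Moving one feature.** If $\eta_1\ge2\lambda$, the gap is zero by Lemma 2. Otherwise put $\theta=2\lambda-\eta_1>0$ and $v=v_1$. The matrix $G+2\lambda\Phi\Phi^\top$ acts as $2\lambda$ on the column space of $\Phi$, and it is at least $\eta_1$ on the complement. Together with (5), this gives

$$
K=W-G\preceq(\tau+\theta)I+2\lambda\Phi\Phi^\top. \tag{7}
$$

Let $Y^i$ be the radial part of $ve_i^\top$, with rows $v(s)\langle u_s,e_i\rangle u_s$. Then $ve_i^\top-Y^i$ is tangent. The numbers $y_i=\|Y^i\|^2=\langle ve_i^\top,Y^i\rangle$ satisfy $\sum_iy_i=1$.

Fix $i$ and write $x_s=v(s)\langle u_s,e_i\rangle$. The inequality $2x_sx_{s'}\sqrt{\rho_s\rho_{s'}}\le x_s^2\rho_{s'}+x_{s'}^2\rho_s$ and (6) give

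$$
\lambda\|\Phi^\top Y^i\|^2=\lambda\sum_{s,s'}x_sx_{s'}\sqrt{\rho_s\rho_{s'}}\,\langle u_s,u_{s'}\rangle^2\le\lambda\sum_sx_s^2\,u_s^\top\Sigma u_s\le(2\lambda+\tau/2)\,y_i. \tag{8}
$$

By (5), $Q(Y^i)\le\tau y_i-\langle Y^i,KY^i\rangle$. By (2), $X(ve_i^\top-Y^i)\le2X(ve_i^\top)+2\langle Y^i,KY^i\rangle$. Insert these bounds and (4) into (3). Using $\Phi^\top v=0$ and $\epsilon_i-\eta_1\le\theta$, and then (7) and (8), we get

$$
\begin{aligned}
\epsilon_i-\eta_1&\le(2\theta+\tau)y_i+\langle Y^i,KY^i\rangle+4\lambda\|\Phi^\top Y^i\|^2+2X(ve_i^\top)\\
&\le(3\theta+5\tau+12\lambda)\,y_i+2X(ve_i^\top).
\end{aligned}
$$

The right side is nonnegative. By (2) and (7), $\sum_iX(ve_i^\top)\le\tau+\theta$. Therefore

$$
\Gamma:=\sum_i(\epsilon_i-\eta_1)_+\le5\theta+7\tau+12\lambda .
$$

Finally, $\operatorname{tr}\Lambda=0$ gives $\Gamma\ge-d\eta_1$, so $\theta\le2\lambda+\Gamma/d$. Hence $(1-5/d)\Gamma\le7\tau+22\lambda$, and Lemma 2 completes the proof. ∎

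### A.3 Proof of Lemma 3

We use Corollary 1.5 of Marcus et al. (2015). It states that if finitely many vectors satisfy $\sum_sx_sx_s^\top=I$ and $\|x_s\|^2\le\delta$, then for every integer $p\ge1$ they can be partitioned into $p$ classes such that each class has

$$
\Big\|\sum_{s\in\text{class}}x_sx_s^\top\Big\|_{\rm op}\le\big(p^{-1/2}+\delta^{1/2}\big)^2 .
$$

**Splitting.** Fix $p$, and let $x_s=(v_1(s),\dots,v_k(s))$, so that $\sum_sx_sx_s^\top=I_k$. Replace the index $s$ by $m_s=\lfloor p\|x_s\|^2\rfloor+1$ copies. Let $J$ be the isometry that sends $v\in\mathbb R^n$ to the vector with value $v(s)/\sqrt{m_s}$ on each copy of $s$. Define $J'$ in the same way from the vectors $v_i'$.

The isometry $Z\mapsto JZJ'^\top$ maps $\mathcal N(B)$ into $\mathcal N(JBJ'^\top)$. So replacing $B,v_j,v_i'$ by $JBJ'^\top,Jv_j,J'v_i'$ cannot decrease the sum in the lemma. After this replacement there are at most $pk+n$ rows and at most $pk'+n'$ columns. Each new $x_s$ has $\|x_s\|^2\le1/p$, and the same holds on the column side.

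**Partitioning.** Partition the rows into $p$ classes so that, on each class, the Gram matrix of the restricted vectors $v_j$ has operator norm at most $4/p$. Do the same for the columns. On each of the $p^2$ blocks, the Gram matrix of the restricted matrices $v_jv_i'^\top$ is a Kronecker product of operator norm at most $16/p^2$. Hence every unit-norm matrix $Z$ supported on one block satisfies

$$
\sum_{j,i}\langle Z,v_jv_i'^\top\rangle^2\le16/p^2 .
$$

The space $\mathcal N(B)$ lies in the orthogonal sum of the spaces $\mathcal N(B_{\rm block})$. The dimension of each of these is at most the number of rows plus the number of columns of its block. So the orthogonal sum has an orthonormal basis of at most $p(pk+n+pk'+n')$ matrices, each supported on one block.

The sum in the lemma is therefore at most $16\big(k+k'+(n+n')/p\big)$. Let $p\to\infty$. ∎

### A.4 Proof of Theorem 2

**Step 1: bounds in terms of the noise.** Write $G=V-A$, where $V$ is diagonal and $A$ is the off-diagonal part of $K$. The entries of $A$ are nonnegative, and

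$$
\sum_{s'}A_{ss'}\sqrt{\mu(s')}=\sum_cw_c\frac{P_c(s)(1-P_c(s))}{\sqrt{\mu(s)}}\le\ell\sqrt{\mu(s)} .
$$

Schur's test and row $s$ of (1) give

$$
\|A\|_{\rm op}\le\ell,\qquad\|(V_sI-\Lambda)u_s\|\le\ell. \tag{9}
$$

There are matrices $M_s\succeq0$ with $\operatorname{tr}M_s\le\ell$ such that

$$
X(Z)\le\sum_sZ_s^\top M_sZ_s\le\ell\|Z\|^2\qquad\text{for tangent }Z. \tag{10}
$$

This is trivial for the unnormalized predictor. For the normalized one, tangency removes the terms with $s=s'$, so

$$
\langle\bar u_c,Z^\top q_c\rangle=\sum_{s\ne s'}P_c(s)P_c(s')\frac{\langle u_{s'},Z_s\rangle}{\sqrt{\mu(s)}} .
$$

Cauchy–Schwarz then gives (10) with $M_s=\mu(s)^{-1}\sum_c\omega_cr_c^{-3}P_c(s)\sum_{s'\ne s}P_c(s')u_{s'}u_{s'}^\top$.

Put $\Delta=\epsilon_d-\epsilon_1+4\ell$. By (9), each $V_s$ lies in $[\epsilon_1-\ell,\epsilon_d+\ell]$, so the spectrum of $G$ lies in $[\epsilon_1-2\ell,\epsilon_d+2\ell]$. Hence the map $Z\mapsto GZ-Z\Lambda$ has operator norm at most $\Delta$.

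**Step 2: a first bound on $\Delta$.** Let $b=e_d-\langle e_d,u_s\rangle u_s$, which is orthogonal to $u_s$ and has norm at most one. Expanding and using (9) gives $b^\top(V_sI-\Lambda)b\le V_s-\epsilon_d+3\ell$. Apply (3) and (10) to $\mathbf 1_sb^\top$, with $\rho_s\le1/10$:

$$
V_s\ge\epsilon_d-4\ell-\lambda/5 .
$$

Since $\sigma_1>0$, the number $\epsilon_1$ is an eigenvalue of $G$, so $\epsilon_1\ge\min_sV_s-\ell$. Therefore $\Delta\le9\ell+\lambda/5$.

If $\lambda\le12\ell$, this gives $\Delta\le12\ell$. If $\lambda>12\ell$, it gives $\Delta\le\lambda$, and so $\sigma_1-\sigma_d\le1/2$. Since $\sigma_d\le1\le\sigma_1$, in the second case

$$
\sigma_d\ge\tfrac12,\qquad\sigma_1\le\tfrac32,\qquad\sigma_1/\sigma_d\le2. \tag{11}
$$

Let $\Pi$ be the orthogonal projection onto the column space of $\Phi$. Under (11), it has rank $d$, and $\Pi_{ss}\le\rho_s/\sigma_d\le1/5$.

**Step 3: counting unused eigenvalues.** Assume (11). We claim that if exactly $k\ge1$ of the $\epsilon_i$ are at most $t$, then more than $4k$ of the $\eta_j$ are at most $t+4\ell$.

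Let $S=\{s:V_s\le t+2\ell\}$. For $i\le k$ we have $\|(V-\epsilon_iI)\Phi e_i\|=\|A\Phi e_i\|\le\ell\|\Phi e_i\|$. So at least $3/4$ of the squared norm of $\Phi e_i$ lies on $S$. Hence

$$
|S|/10\ge\sum_{s\in S}\rho_s\ge\tfrac34\sum_{i\le k}\sigma_i\ge\tfrac34k .
$$

For $s\in S$ we have $\|(G-V_sI)\mathbf 1_s\|\le\ell$. So at least $3/4$ of the squared norm of $\mathbf 1_s$ lies in eigenspaces of $G$ with eigenvalue at most $t+4\ell$. At most $1/5$ lies in the column space of $\Phi$. Therefore $\sum_{j:\eta_j\le t+4\ell}v_j(s)^2\ge11/20$.

Summing over $s\in S$ shows that the number of such $j$ is at least $\frac{11}{20}\cdot\frac{15}2k>4k$.

**Step 4: $\Delta\le100\ell$.** Suppose that $\Delta>100\ell$. Then (11) holds by Step 2. Let $t_0=(\epsilon_1+\epsilon_d)/2$, and choose index sets as follows.

- If at least $d/2$ of the $\epsilon_i$ are at least $t_0$, let $\mathcal I$ index them, and let $\mathcal J=\{j:\eta_j\le\epsilon_1+4\ell\}$.
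- Otherwise let $\mathcal I=\{d\}$ and $\mathcal J=\{j:\eta_j\le t_0+4\ell\}$.

In both cases $|\mathcal I||\mathcal J|>2d$ by Step 3. Also $\epsilon_i-\eta_j\ge\Delta/2-6\ell\ge\Delta/3$ for $i\in\mathcal I$ and $j\in\mathcal J$. Let $\mathcal V$ be the span of the corresponding matrices $v_je_i^\top$.

On $\mathbb R^{n\times d}$, let $R$ be the orthogonal projection onto the span of the $n$ radial matrices $\mathbf 1_su_s^\top$, and let $TZ=(I-\Pi)Z$. The operator $TRT$ has eigenvalues in $[0,1]$, rank at most $n$, and trace $\sum_s(1-\Pi_{ss})=n-d$. So at most $2d$ of its eigenvalues lie in $(0,1/2)$. Choose a unit-norm $Z\in\mathcal V$ orthogonal to the corresponding eigenvectors.

Let $Y$ be the projection of $Z$ onto the range of $TRT$. Since $TZ=Z$,

$$
\|Y\|^2\le2\langle Z,TRTZ\rangle=2\|RZ\|^2 .
$$

We can write $Z=GZ'-Z'\Lambda$ with $Z'\in\mathcal V$ and $\|Z'\|\le3/\Delta$. Then

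$$
\langle Z_s,u_s\rangle=\langle Z'_s,(V_sI-\Lambda)u_s\rangle-\langle(AZ')_s,u_s\rangle .
$$

By (9), $\|RZ\|\le6\ell/\Delta$, and so $\|Y\|\le9\ell/\Delta$.

The matrix $Z-Y$ is fixed by $T$ and lies in the kernel of $TRT$. Hence it is tangent and satisfies $\Phi^\top(Z-Y)=0$. Both $Y$ and $Z-Y$ have norm at most one, and $Q(Z)\le-\Delta/3$. So (3) and (10) give

$$
0\le Q(Z-Y)+\ell\le-\Delta/3+3\Delta\|Y\|+\ell\le-\Delta/3+28\ell .
$$

This contradicts $\Delta>100\ell$. The second bound of the theorem follows, because $\|\Sigma-I\|_{\rm op}\le\sigma_1-\sigma_d\le\Delta/(2\lambda)$.

**Step 5: the gap.** Put $\xi_{ji}=\sum_sv_j(s)^2(M_s)_{ii}$, so that $\sum_i\xi_{ji}\le\ell$. Whenever $v_je_i^\top-Y$ is tangent, (3), (4), (10) and $2\ell\le\Delta$ give

$$
(\epsilon_i-\eta_j)_+\le2\Delta\big(|\langle v_je_i^\top,Y\rangle|+\|Y\|^2\big)+2\xi_{ji}+4\lambda\|\Phi^\top Y\|^2. \tag{12}
$$

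*Case $\lambda\le12\ell$.* Take $j=1$ and the radial parts $Y^i$ from Appendix A.2. Summing (12) over $i$ gives

$$
\sum_i(\epsilon_i-\eta_1)_+\le4\Delta+2\ell+4\lambda\sigma_1 .
$$

Here $\Delta\le12\ell$ and $2\lambda\sigma_1\le2\lambda+\Delta\le36\ell$. By Lemma 2, the gap is at most $122\ell$.

*Case $\lambda>12\ell$.* Now (11) holds. Put $U=\Phi\Sigma^{-1/2}$, so that $\Pi=UU^\top$. Define

$$
\mathcal U=\{(I-\Pi)DU:D\text{ diagonal}\},\qquad y_{ji}=\|\operatorname{proj}_{\mathcal U}(v_je_i^\top)\|^2 .
$$

Take $Y=\sqrt{\sigma_i}\,\operatorname{proj}_{\mathcal U}(v_je_i^\top)\,\Sigma^{-1/2}$. Then $\Phi^\top Y=0$, $\langle v_je_i^\top,Y\rangle=y_{ji}$ and $\|Y\|^2\le2y_{ji}$.

To check tangency, let $Z'=v_je_i^\top-\operatorname{proj}_{\mathcal U}(v_je_i^\top)$. It satisfies $\Pi Z'=0$ and $Z'\perp\mathcal U$, so it is orthogonal to every $DU$. Therefore $(v_je_i^\top-Y)\Phi^\top=\sqrt{\sigma_i}\,Z'U^\top$ has zero diagonal, as required. By (12),

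$$
(\epsilon_i-\eta_j)_+\le6\Delta\,y_{ji}+2\xi_{ji}. \tag{13}
$$

For every diagonal $D$,

$$
\langle v_je_i^\top,(I-\Pi)DU\rangle=\langle v_j(Ue_i)^\top,D\Pi-\Pi D\rangle,\qquad\|D\Pi-\Pi D\|^2=2\|(I-\Pi)DU\|^2 .
$$

Hence $y_{ji}\le2\|\operatorname{proj}_{\mathcal N(\Pi)}(v_j(Ue_i)^\top)\|^2$. By Lemma 3, the sum of $y_{ji}$ over any $m$ values of $j$ and any $m$ values of $i$ is at most $64m$.

The $d$ lowest eigenvalues of $G$ are $\epsilon_1,\dots,\epsilon_{d-m}$ and $\eta_1,\dots,\eta_m$, for some $m$. If $m=0$, the gap is zero by Lemma 2. Otherwise (13) gives

$$
\sum_{i=1}^d(\epsilon_i-g_i)=\frac1m\sum_{i>d-m}\ \sum_{j\le m}(\epsilon_i-\eta_j)\le384\Delta+2\ell\le385\Delta .
$$

Each $\delta_i=\epsilon_i-g_i$ lies in $[0,\Delta]$, and $\Delta\le\lambda$. Maximizing the first bound of Lemma 2 over each $\sigma_i^\star$ gives

$$
F(\phi)-F^\star\le\sum_i\Big(\sigma_i\delta_i+\frac{\delta_i^2}{4\lambda}\Big)\le\frac74\cdot385\,\Delta\le10^5\,\ell .
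$$

∎

### A.5 Proof of Theorem 3

**The MDP.** Put $b=\min\{p,\lambda\}$ and $\beta=b/(20p)\le1/20$. Divide the states into blocks $C_1,\dots,C_{d-1}$ of size $2k$ and blocks $C_+,C_-$ of size $k$. There are three kinds of action.

- The action *stay* leaves the state unchanged.
- For $1\le j\le d-1$, action $j$ moves to a uniform state of $C_j$.
- Action $\pm$ moves to a uniform state of $C_\pm$ with probability $1-\beta$, and to a uniform state of $C_\mp$ otherwise.

Let $\mu$ be uniform. The behavior policy chooses *stay* with probability $1-p$. It chooses action $j\in\{1,\dots,d-1,+,-\}$ with probability $p\,\mu(C_j)$. Then $\mu$ is stationary, $\tau=1$ and $\nu\le p$.

The best prediction for *stay* is the current feature vector, and for every other action it is a constant. So $\mathcal L=F$ at every encoder.

Let $m_j$ be the mean of $u_s$ over $C_j$, and let $a_j=d\mu(C_j)\in\{1,\frac12\}$. The prediction loss is $p\sum_ja_j(1-r_j^2)$ or $2p\sum_ja_j(1-r_j)$, and the second is at least the first. Here $r_j=\|m_j\|$ for $1\le j\le d-1$, and $r_\pm=\|(1-\beta)m_\pm+\beta m_\mp\|$.

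Setting $u_s=e_j$ on $C_j$ for $1\le j\le d-1$, and $u_s=e_d$ on $C_+\cup C_-$, gives $F=0$. Setting instead $u_s=\pm e_d$ on $C_\pm$ gives $\Sigma=I$ and $F\le4p\beta=b/5$.

**A barrier.** Suppose that $m_+\perp m_-$, and put $t=\sum_ja_j(1-\|m_j\|^2)$. By convexity of the squared norm, the prediction loss is at least $pt$. Also $\Sigma-\sum_ja_jm_jm_j^\top$ is positive semidefinite with trace $t$.

Take a unit vector $z$ orthogonal to $m_1,\dots,m_{d-1}$. Then

$$
z^\top\Sigma z\le\tfrac12\big(\langle z,m_+\rangle^2+\langle z,m_-\rangle^2\big)+t\le\tfrac12+t .
$$

It follows that $F\ge b\big(t+(\tfrac12-t)_+^2\big)\ge b/4$.

**The local minimum.** Minimize $F$ over the compact set of encoders with $\langle m_+,m_-\rangle\le0$. The minimum is at most $b/5$. By the barrier, any minimizer has $\langle m_+,m_-\rangle<0$, so it is a local minimizer over all encoders.

At this point $r_\pm^2\le(1-\beta)^2+\beta^2$. Hence

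$$
F\ge2p\beta(1-\beta)\ge b/11 .
$$

For the normalized predictor, $2pa_j(1-r_j)\le b/5\le p/5$ gives $r_j\ge4/5$ for every $j$. The *stay* contexts have $r_c=1$, so $\kappa\ge4/5$. ∎
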